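# A Short Proof of Order Optimality for Device-to-Device Private Caching under Uncoded Cache Placement and User Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In Device-to-Device (D2D) private caching, $K$ cache-equipped users deliver files from a library of $N$ files to one another without revealing their demands. Wan, Sun, Ji, Tuninetti and Caire proved that their virtual-user scheme is optimal to within a factor of 18 when the cache placement is uncoded and the users may collude. This paper gives a short proof of that theorem in the same model, with the factor reduced to 2 for all system parameters. The converse treats all users but one as a single server, replaces the remaining user by $N$ random copies, and decodes the files in a random order. It implies both converse theorems of the original paper. For two users it gives the exact memory-load tradeoff under uncoded placement, and it shows that the factor 2 cannot be lowered for the virtual-user scheme.

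## I. Introduction

Caching relieves a network at peak times by storing content at the users before they ask for it. Maddah-Ali and Niesen [2] showed that caches also allow one coded transmission to serve several demands. To decode such a transmission, a user normally learns what the others have requested. This paper concerns the cost of hiding the demands when there is no server and the users themselves transmit.

### A. Brief review of related models

*1) Networks without privacy constraints:* The optimal shared-link load under uncoded placement was determined in [3], [4]. The converse averages an acyclic index coding bound [5] over decoding orders. The D2D model was introduced in [6].

*2) Shared-link networks with privacy constraints:* Demands can be hidden among those of virtual users [7], [8]. Converse bounds that use privacy and allow coded placement appear in [8]–[10].

*3) D2D networks with privacy constraints:* Wan, Sun, Ji, Tuninetti and Caire [1] formulated this problem. They proposed a virtual-user scheme (Scheme A) and a better scheme for two users (Scheme B). Their main result [1, Theorem 7 and Corollary 3] is that Scheme A is within a factor of 18 of the optimum under uncoded placement and user collusion.

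Their proof starts with two users. It builds a tree of cache configurations and derives two families of inequalities, in which the sizes of certain cache intersections cancel. It then splits $K$ users into two halves, with a separate treatment of divisibility. Finally, it combines the result with three shared-link converses through a case analysis over the parameters. We are not aware of another proof.

*4) Private Information Retrieval (PIR) with side information:* Kadhe et al. [11] observed that the answer of a single PIR server must solve an index coding problem with one client per file. They applied the acyclic bound when the side information consists of whole files. Wei, Banawan and Ulukus [12] studied side information consisting of a secret fraction of every file. Scheme B amounts to running the one-database case of their scheme in each direction.

### B. Contributions

The following results hold in the model of [1], under uncoded placement and user collusion.

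a) **Converse for general $(K,N)$ (Theorem 2).** One counting argument gives a bound for all parameters. It implies the two-user and $K$-user bounds of [1] (Corollary 1).

b) **Order optimality (Theorem 3).** Scheme A is optimal to within a factor of 2. The comparison takes a few lines and uses no other converse.

c) **Exact optimality for $K=2$ (Theorem 4).** Scheme B is optimal at every memory size. In [1, Theorem 5], a factor of 3 remained at intermediate memory sizes.

**Remark 1 (Sources of the simplification).** Using privacy to produce one alternative cache per file is an idea found in both [11] and [1]. Averaging over decoding orders is used in [1], [3], [4], and our way of counting is the random-order proof of the Caro–Wei bound [13]. The proof here is shorter for three reasons.

- The alternative caches are *sampled*, so each has the distribution of the true cache. Linearity of expectation then replaces all bookkeeping of intersections.
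- Every bit has an *owner* who always stores it. This turns the memory constraint into a simple count, with no symmetrization.
- The cut separates *one user from all the others*. This handles all $K$, $N$ and memory sizes at once. □

### C. Paper organization

Section II recalls the model and Section III states the results. Section IV verifies the two schemes, and Section V proves the converse. Section VI concludes. The comparisons between bounds are in the Appendices. The proof of order optimality consists of Sections IV-A and V-B and Appendix A. The only result on caching that we quote without proof is the non-private scheme of [3], stated in Section IV-A.

### D. Notation convention

We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. Sets are calligraphic, and entropies are in bits. A binomial coefficient $\binom{x}{y}$ is zero unless $0\le y\le x$.

## II. System Model

We use the model and theorem numbers of the final version of [1], which has no trusted server.

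There are $K\ge2$ users and $N\ge2$ files $F=(F_1,\ldots,F_N)$, each consisting of $B$ independent uniform bits. Let $\Omega=[N]\times[B]$ be the set of bit positions, and let $F_{\mathcal A}$ denote the bits at the positions $\mathcal A\subseteq\Omega$. User $k$ has local randomness $P_k$ and a demand $d_k$, which takes every value in $[N]$ with positive probability. The variables $F_1,\ldots,F_N,P_1,\ldots,P_K,d_1,\ldots,d_K$ are mutually independent.

*Placement Phase.* The placement is uncoded: user $k$ stores $Z_k=F_{\mathcal C_k}$, where the set $\mathcal C_k\subseteq\Omega$ is determined by $P_k$.

*Delivery Phase.* First, user $k$ broadcasts a query $\ell_k$, which is a possibly randomized function of $(P_k,Z_k,d_k)$. Put $\ell=(\ell_1,\ldots,\ell_K)$. Then user $k$ broadcasts a signal $X_k$, which is a function of $(P_k,Z_k,\ell)$. The file $F_{d_k}$ must be a function of $(P_k,Z_k,d_k,\ell,X_1,\ldots,X_K)$. The lengths of $P_k$ and $\ell_k$ do not grow with $B$. We write $\lambda$ for the length of $\ell$.

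*Colluding Users.* For every nonempty $\mathcal S\subseteq[K]$, we require

$$I\big((d_k)_{k\notin\mathcal S}\,;\,(P_k,Z_k,d_k)_{k\in\mathcal S},\ \ell,\ X_1,\ldots,X_K\big)=0. \tag{1}$$

A pair $(M,R)$ is achievable if there are such schemes with $H(Z_k)\le MB+o(B)$ for all $k$ and $\sum_kH(X_k)\le RB+o(B)$ as $B\to\infty$. For $M\in[N/K,N]$, let $R^\star_{\rm u,c}(M)$ be the infimum of the achievable loads $R$. Throughout, we put

$$U=(K-1)N,\qquad p=\frac{KM-N}{U}\in[0,1]. \tag{2}$$

Thus $p$ measures the memory left after one copy of the library has been stored.

## III. Main Results

### A. Achievable loads

The schemes are due to [1]. We verify them in Section IV for completeness.

**Theorem 1 (Schemes A and B, [1, Theorems 1 and 3]).** *We have $R^\star_{\rm u,c}\le R_{\rm A}$, where $R_{\rm A}$ is the lower convex envelope of the points*

$$\Big(\frac{N+t}{K},\ r_t\Big),\qquad r_t=\frac{\binom{U}{t+1}-\binom{U-N}{t+1}}{\binom Ut},\qquad t\in[0:U]. \tag{3}$$

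*For $K=2$ we also have $R^\star_{\rm u,c}\le R_{\rm B}$, where $R_{\rm B}$ is the lower convex envelope of $(N,0)$ and the points*

$$\Big(\frac{N(1+p_s)}{2},\ \frac{N(1-p_s)}{s+1}\Big),\qquad p_s=\frac{s}{N-1+s},\qquad s\in[0:N-1]. \tag{4}$$

### B. Converse bound for general $(K,N)$

Call a pair of nonnegative numbers $(\alpha,\beta)$ *admissible* if

$$\alpha-\beta s\le\frac1{s+1}\qquad\text{for all }s\in[0:N-1].$$

**Theorem 2 (Converse).** *Under uncoded placement and user collusion, every admissible pair satisfies*

$$R^\star_{\rm u,c}(M)\ \ge\ N\big[\alpha(1-p)-\beta(N-1)p\big]. \tag{5}$$

The proof is in Section V. The following consequence is stated in full and proved in Appendix C.

**Corollary 1.** *For $N\ge K$, the bounds of [1, Theorems 4 and 6] hold, the latter even without its rounding factors.*

### C. Optimality results

**Theorem 3 (Order optimality).** *Under uncoded placement and user collusion, for all $K,N\ge2$ and $M\in[N/K,N]$,*

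$$R^\star_{\rm u,c}(M)\le R_{\rm A}(M)\le2R^\star_{\rm u,c}(M).$$

**Theorem 4 (Two-user system).** *Under uncoded placement with $K=2$, we have $R^\star_{\rm u,c}(M)=R_{\rm B}(M)$ for all $N\ge2$ and $M\in[N/2,N]$. For even $N$ and $M=3N/4$, the ratio $R_{\rm A}/R^\star_{\rm u,c}$ equals $2N/(N+2)$. Hence no smaller constant can replace 2 in Theorem 3.*

These theorems are proved in Appendices A and B. The separate comparison of Scheme A with coded placements in [1, Theorem 2] is neither used nor reproved here.

## IV. Achievable Schemes

Both schemes have two properties:

- The query $\ell_k$ is generated from $(P_k,d_k)$ alone, and its distribution does not depend on $d_k$.
- The signals are functions of $(F,\ell)$.

These properties imply (1). Indeed, everything that a coalition $\mathcal S$ sees is a function of $F$, $(P_k,d_k,\ell_k)_{k\in\mathcal S}$ and $(\ell_k)_{k\notin\mathcal S}$, and this collection is independent of $(d_k)_{k\notin\mathcal S}$. Memory sharing with independent randomness preserves both properties, so it suffices to achieve the listed points.

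### A. Proof of Theorem 1: Scheme A

We use the following result of Yu, Maddah-Ali and Avestimehr [3]. Consider a server with $N$ files and $U\ge N$ users, and let $t\in[0:U]$. There is a deterministic uncoded placement in which each user stores a fraction $t/U$ of every file, and under which any publicly known demand vector containing all $N$ files is served without error at load $r_t$.

*Placement Phase.* Split every file into $K$ equal parts. User $j$ stores part $j$ of all files. On these parts it acts as the server of the above scheme, for the $U$ virtual users $(k,i)$ with $k\ne j$ and $i\in[N]$. User $k$ draws $P_k$ uniformly from $[N]$. For each $j\ne k$, it also stores the cache of the virtual user $(k,P_k)$ in the system of server $j$.

*Delivery Phase.* User $k$ announces a permutation $\ell_k$ of $[N]$, chosen uniformly subject to $\ell_k(P_k)=d_k$. Every server then delivers as if each virtual user $(k,i)$ demanded file $\ell_k(i)$.

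*Decodability and Privacy.* User $k$ decodes its missing parts as the virtual user $(k,P_k)$. Since $P_k$ is uniform, $\ell_k$ is a uniform permutation for every value of $d_k$.

*Performance.* The memory is $\frac NK\big(1+(K-1)\frac tU\big)=\frac{N+t}K$, and the load is $K\cdot r_t/K=r_t$.

### B. Proof of Theorem 1: Scheme B

The point $(N,0)$ is trivial. Fix $s\in[0:N-1]$ and put $a=\binom{N-1}{s}$ and $c=\binom{N-2}{s-1}$, so that $c/(a+c)=p_s$.

*Placement Phase.* Split every file into halves. User 2 stores the second half of every file. Each second half is cut into $a+c$ equal pieces, of which user 1 stores a uniformly random set of $c$, independently across files. The first halves are placed and delivered in the same way with the roles exchanged.

*Delivery Phase.* For each file $n$ independently, user 1 announces an injection $\phi_n$ from the $a$ sets $\mathcal V\subseteq[N]$ with $n\in\mathcal V$ and $|\mathcal V|=s+1$ to the pieces of file $n$. The injection is uniform subject to one rule: user 1 stores $\phi_n(\mathcal V)$ exactly when $d_1\in\mathcal V\setminus\{n\}$. This is possible because, for $n\ne d_1$, exactly $c$ of these sets contain $d_1$. User 2 sends $\bigoplus_{n\in\mathcal V}\phi_n(\mathcal V)$ for every $\mathcal V$ of size $s+1$.

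*Decodability and Privacy.* The $a$ sums with $d_1\in\mathcal V$ reveal the $a$ missing pieces of file $d_1$. For every demand, the distribution of $\phi_n$ is invariant under permutations of the pieces. Hence the $\phi_n$ are independent uniform injections.

*Performance.* The memory is $N(1+p_s)/2$, and the load is $\binom N{s+1}/(a+c)=N(1-p_s)/(s+1)$. ∎

## V. Converse Bound under Uncoded Cache Placement and User Collusion

### A. Example of converse

We first illustrate the argument, ignoring $o(B)$ terms, on the example of [1]: $K=N=2$ and $M=6/5$. Each position $b$ is always stored by one of the users. Let $q_b$ be the probability that the other user stores it too. By the memory constraint, the average of $q_b$ is at most $p=1/5$.

User 2 cannot tell which file user 1 wants. So there are two caches $\mathcal C^1,\mathcal C^2$, each distributed as the cache of user 1, which decode $F_1$ and $F_2$ respectively from the same signal $X_2$. If we decode $F_1$ first, then $X_2$ must supply the bits of $F_1$ outside $\mathcal C^1$ and the bits of $F_2$ outside $\mathcal C^1\cup\mathcal C^2$.

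Averaged over the two decoding orders, a position always stored by user 2 is counted with probability at least $1-q_b-q_b/2$. The same holds with the users exchanged. Hence $R\ge2(1-\frac32\cdot\frac15)=\frac75$, which both schemes achieve.

### B. Proof of Theorem 2

**Lemma 1 (Owners).** *There is a deterministic partition $\Omega=\mathcal O_1\cup\cdots\cup\mathcal O_K$ such that $\mathcal O_k\subseteq\mathcal C_k$ with probability one for every $k$.*

*Proof.* Fix a position $b$. Given a placement in which nobody stores $b$, the bit at $b$ is independent of all caches, queries and signals, so its file cannot be decoded. Since the $P_k$ are independent,

$$0=\Pr\{b\notin\mathcal C_1\cup\cdots\cup\mathcal C_K\}=\prod_k\Pr\{b\notin\mathcal C_k\}.$$

Assign $b$ to a user whose factor vanishes. ∎

**Lemma 2 (One user against the rest).** *Let $(\alpha,\beta)$ be admissible. Fix $k$, let $\mathcal D=\bigcup_{j\ne k}\mathcal C_j$, and let $\mathcal A\subseteq\mathcal D$ be determined by $(P_j)_{j\ne k}$. Then*

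$$\sum_{j\ne k}H(X_j)\ \ge\ \alpha\,\mathbb E|\mathcal A\setminus\mathcal C_k|-\beta(N-1)\,\mathbb E|\mathcal A\cap\mathcal C_k|-N\lambda. \tag{6}$$

*Proof.* Conditioning reduces entropy, so it suffices to prove (6) given each value of $(P_j,d_j)_{j\ne k}$ and then average. Fix such a value. Now $\mathcal D$ and $\mathcal A$ are deterministic, while $F$, $P_k$ and $d_k$ remain independent. Put

$$D=F_{\mathcal D},\qquad Y=(X_j)_{j\ne k},\qquad W=(P_k,F_{\Omega\setminus\mathcal D}).$$

The signal $Y$ is a function of $(D,\ell)$.

*Step 1: Sampling $N$ copies of user $k$.* By (1) with $\mathcal S=[K]\setminus\{k\}$, the distribution of $(D,\ell)$ does not depend on $d_k$. Draw $(D,\ell)$ from this distribution. Then draw $W^1,\ldots,W^N$ conditionally independently, taking $W^n$ from the distribution of $W$ given $(D,\ell)$ and $d_k=n$.

By construction, $(D,\ell,W^n)$ is distributed as $(D,\ell,W)$ given $d_k=n$. Let $\mathcal C^n$ be the set of cached positions specified by $W^n$. Then:

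- (i) $W^n$ is independent of $D$, and $\mathcal C^n$ has the distribution of $\mathcal C_k$.
- (ii) The bits of $D$ in file $n$ are determined by $(\ell,Y,W^n)$ and the bits of $D$ in $\mathcal C^n$.

Property (ii) is the decoding constraint, because $W$, $\ell$ and $F_{\mathcal C_k\cap\mathcal D}$ determine $P_k$, $Z_k$ and $X_k$.

Put $G=(\ell,W^1,\ldots,W^N)$. Conditional independence and (i) show that $G$ reveals little about $D$:

$$I(D;G)\le I(D;\ell)+\sum_nI(D;W^n\mid\ell)\le\sum_nI(D;\ell,W^n)=\sum_nI(D;\ell\mid W^n)\le N\lambda. \tag{7}$$

*Step 2: Decoding in a fixed order.* Fix an order of the files. Call a position $b\in\mathcal D$ of file $n$ *fresh* if it lies neither in $\mathcal C^n$ nor in any $\mathcal C^m$ with $m$ before $n$. The set $\mathcal T$ of fresh positions is determined by $G$.

From $G$, $Y$ and the bits of $D$ outside $\mathcal T$, we can recover $D$ file by file using (ii). Indeed, when the turn of file $n$ comes, each position of $\mathcal C^n\cap\mathcal D$ either belongs to an earlier file or is not fresh, so its bit is known. Together with (7), this gives

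$$|\mathcal D|-N\lambda\le H(D\mid G)\le H(Y)+|\mathcal D|-\mathbb E|\mathcal T|.$$

Therefore

$$\sum_{j\ne k}H(X_j)\ge H(Y)\ge\mathbb E|\mathcal T\cap\mathcal A|-N\lambda. \tag{8}$$

*Step 3: Averaging over orders.* Let $b\in\mathcal A$ belong to file $n$, and let $s$ be the number of $m\ne n$ with $b\in\mathcal C^m$. Then $b$ is fresh exactly when $b\notin\mathcal C^n$ and $n$ precedes these $s$ files. The fraction of orders in which this happens is

$$\frac{\mathbf 1\{b\notin\mathcal C^n\}}{s+1}\ \ge\ \alpha\,\mathbf 1\{b\notin\mathcal C^n\}-\beta s.$$

By (i), the right side has expectation $\alpha\Pr\{b\notin\mathcal C_k\}-\beta(N-1)\Pr\{b\in\mathcal C_k\}$. Summing over $b\in\mathcal A$ and averaging (8) over all orders proves (6). ∎

*Proof of Theorem 2.* Let $\mu=\sum_k\mathbb E|\mathcal C_k|$. Since $\mathbb E|\mathcal C_k|=H(Z_k\mid P_k)\le H(Z_k)$, we have $\mu\le KMB+o(B)$.

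By Lemma 1, we may apply Lemma 2 with $\mathcal A=\Omega\setminus\mathcal O_k$. For this choice,

$$|\mathcal A\setminus\mathcal C_k|=NB-|\mathcal C_k|,\qquad|\mathcal A\cap\mathcal C_k|=|\mathcal C_k|-|\mathcal O_k|.$$

Summing (6) over $k$ gives

$$(K-1)\sum_jH(X_j)\ \ge\ \alpha(KNB-\mu)-\beta(N-1)(\mu-NB)-KN\lambda.$$

By (2), $KN-KM=(1-p)U$ and $KM-N=pU$. Dividing by $(K-1)B$ and letting $B\to\infty$ proves (5). ∎

## VI. Conclusions

Under uncoded placement and user collusion, the signals sent to any one user must serve $N$ random copies of that user. Counting the bits that these copies need determines the optimal load to within a factor of 2, and exactly when $K=2$. We have not determined the full tradeoff for $K\ge3$, and the argument does not apply to coded placement.

## Appendix A: Proof of Theorem 3

The first inequality is Theorem 1. For the second, Pascal's rule gives $r_t=\sum_{i=1}^N\binom{U-i}{t}\big/\binom Ut$. Average the points (3) with the weights $\binom Utp^t(1-p)^{U-t}$, as in the analysis of decentralized caching in [3]. The average memory is $(N+Up)/K=M$, so the binomial theorem gives

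$$R_{\rm A}(M)\le\sum_{i=1}^N(1-p)^i=(1-p)g,\qquad g:=\sum_{i=0}^{N-1}(1-p)^i.$$

Note that $g\le N$ and $pg\le1$.

If $p\ge1/2$, then $g\le2$. The admissible pair $(1/N,0)$ in (5) gives $R^\star_{\rm u,c}\ge1-p\ge R_{\rm A}/2$.

If $p<1/2$, put $u=1+(N-1)p/(1-p)$. The function $1/x$ lies above its tangent at $x=u$, so the pair $(2/u-1/u^2,\ 1/u^2)$ is admissible. For this pair, (5) reads $R^\star_{\rm u,c}\ge N(1-p)/u$. Moreover,

$$u\,R_{\rm A}\le u(1-p)g=(1-2p)g+Npg\le(1-2p)N+N=2N(1-p).$$

Hence $R_{\rm A}\le2R^\star_{\rm u,c}$. ∎

**Remark 2 (Correlated placements).** Independence of $P_1,\ldots,P_K$ is part of the model of [1], but a factor of 3 holds without it. Suppose that they are correlated, while still jointly independent of the files and demands. The proof of Lemma 2 is unchanged, and the caches still cover $\Omega$.

Sum (6) over $k$ with $\mathcal A=\mathcal D$. A position stored by $r\ge1$ users is counted $K-r$ times in the first term and at most $2(r-1)$ times in the second. Thus (5) holds with $2\beta$ in place of $\beta$. If $p\ge1/3$, then $g\le3$. If $p<1/3$, take $u=1+2(N-1)p/(1-p)$. The lower bound is again $N(1-p)/u$, and $u(1-p)g=(1-3p)g+2Npg\le3N(1-p)$. □

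## Appendix B: Proof of Theorem 4

For $h\in[0:N-2]$, the pair

$$\alpha=\frac2{h+2},\qquad\beta=\frac1{(h+1)(h+2)} \tag{9}$$

is admissible, because for all integers $s\ge0$,

$$\frac1{s+1}-(\alpha-\beta s)=\frac{(s-h)(s-h-1)}{(s+1)(h+1)(h+2)}\ge0.$$

Since $(N-1)p_s=s(1-p_s)$, the right side of (5) at $p=p_s$ is $N(1-p_s)(\alpha-\beta s)$. So the line given by (9) passes through the points (4) with $s=h$ and $s=h+1$. The line given by $(1/N,0)$ passes through the point with $s=N-1$ and through $(N,0)$. Every segment between consecutive points of Scheme B is therefore a lower bound, and $R^\star_{\rm u,c}=R_{\rm B}$.

In particular, $s=N-1$ gives $R^\star_{\rm u,c}(3N/4)=1/2$. For $K=2$, the loads $r_t=(N-t)/(t+1)$ are convex in $t$. For even $N$, it follows that $R_{\rm A}(3N/4)=r_{N/2}=N/(N+2)$. ∎

## Appendix C: Proof of Corollary 1

Let $N\ge K\ge2$ and $M=(N+2y)/K$ with $y\in[0,N/2]$. Put $\nu=2N/K$ and $z=2y/N=(K-1)p$. The lower bounds in [1, Theorems 4 and 6] are

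$$L_h=N-2y-\frac{4y+(N-K/2)h}{h+2}+\frac{h^2(N-K/2)-N(\nu-3)+h(N+K/2)}{(h+1)(h+2)}\,z$$

for integers $0\le h\le\nu-3$, together with

$$L'=K\Big(1-\frac{3z}2\Big),\qquad L''=\frac K2(1-z).$$

For $K\ge3$, they are multiplied there by rounding factors in $(0,1]$. Since $R^\star_{\rm u,c}\ge0$, it suffices to prove them without these factors.

*The bound $L_h$.* Collecting terms gives $L_h=N[\alpha(1-z)-\beta(\nu-1)z]$, where

$$\alpha=\frac{2\nu+h}{\nu(h+2)},\qquad\beta=\frac{\nu+2h}{\nu(h+1)(h+2)}.$$

After clearing denominators, the inequality $\alpha-\beta s\le1/(s+1)$ becomes

$$\nu(h-s)(h+1-s)\ \ge\ h(s+1)(h+1-2s).$$

If $2s\ge h+1$, the left side is nonnegative and the right side is nonpositive. If $2s\le h$, multiply the inequalities $\nu\ge2(s+1)$, $h-s\ge h/2$ and $h+1-s\ge h+1-2s$. So the pair is admissible.

We have $p\le z$. We also have $(N-1)p\le(\nu-1)z$, because

$$(\nu-1)(K-1)-(N-1)=\frac{(N-K)(K-2)}K\ge0.$$

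Thus (5) gives $R^\star_{\rm u,c}\ge L_h$.

*The bounds $L'$ and $L''$.* For $K=2$, these are (5) with the pair (9) at $h=N-2$ and with the pair $(1/N,0)$, respectively.

Let $K\ge3$. For $\alpha\in[0,1]$, the pair $(\alpha,\alpha^2/2)$ is admissible by Bonferroni's inequality:

$$(s+1)\alpha-\binom{s+1}2\alpha^2\le1-(1-\alpha)^{s+1}\le1.$$

Taking $\alpha=\gamma/N$ with $0\le\gamma\le N$ in (5) gives $R^\star_{\rm u,c}\ge\gamma\,[1-(1+\gamma/2)p]$. The choice $\gamma=K$ proves $L'$, since $1+K/2\le\frac32(K-1)$. The choice $\gamma=K/2$ proves $L''$, since $1+K/4\le K-1$. ∎
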